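\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\Z}{\mathbf Z}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bfseries Certifying Conditional Effects with a Trial from Another Population:
Dimension-Free Minimax Rates under a Random Share of Confounded Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Observational data from a target population are often checked against a randomized trial run elsewhere. Without the causal graph, this check faces two obstacles: confounding and transport bias can cancel, and a small trial cannot verify agreement across many covariate strata. We show that one random parameter overcomes both. Assume bounded outcomes and overlap, and suppose that the share of treatment decisions that use hidden information is drawn, independently of the rest of the model, from a density with a known bound. Given the observational distribution, one calibration statistic computed on $N$ trial patients then yields a finite-sample $L^2$ confidence ball for the entire conditional effect function in the target. Coverage is averaged over the share, and needs no graph, faithfulness, transportability or smoothness. When the covariates form an s-admissible backdoor set, the expected radius is $O(N^{-1/4})$ in every dimension. For binary treatment and outcome this is minimax optimal, and the optimal rate for $\beta$-H\"older effects on $[0,1]^d$ is $N^{-(4\beta+d)/(8\beta+4d)}$, which is strictly faster than the classical testing rate. We also find the optimal rate for discrete covariates when the observational sample is finite and at least as large as the trial, and give a bound that remains valid after covariate search when patient groups have independent shares.
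\end{abstract}

\section{Introduction}
Choosing a treatment for a patient calls for causal effects conditional on many covariates. Electronic health records can be numerous enough to fit such a function, but they may be confounded. A randomized trial is unconfounded, but it is usually too small for the task and is often run in a different population. \citet{lelova} propose to let each source vouch for the other. If the two agree on the distribution of an outcome $Y$ given treatment $X$ and covariates $\Z$, they conclude that $\Z$ is an \emph{s-admissible backdoor set} (sABS), and that both sources give the target effect. No causal graph is needed.

Their guarantee is asymptotic. It holds for a fixed number of strata, with a trial as large as the observational study, and it assumes that the two biases do not cancel. Their motivating scenario has many records and few trial patients, and raises a harder question: \emph{how large must a trial from another population be to certify that the conditional effects in the records are accurate?}

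Known results are discouraging. Even a trial from the target population cannot certify pointwise bounds on the bias without further assumptions \citep{fawkes}. For the average error over $J$ strata, the trial must grow like $\sqrt J$ \citep[cf.][]{lee}, which is exponential in the number of binary covariates. With a trial from another population, cancellation defeats any sample size.

We show that the last two barriers depend on the tuning of a single number. Let $\tau$ be the share of treatment decisions in the target that use information beyond $\Z$. We let $\tau$ be random with bounded density. Everything else is worst case, subject to bounded outcomes and overlap. Under these assumptions, our contributions are:
\begin{itemize}
\item Given the observational distribution, we construct a finite-sample confidence ball for the $\Z$-specific target effect. Its coverage, averaged over $\tau$, is uniform over all selection diagrams. If $\Z$ is an sABS, a trial of size $N_e$ gives expected radius $O(N_e^{-1/4})$ on any covariate space (Theorem~\ref{thm:ball}).
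\item For binary treatment and outcome, we prove matching lower bounds for unrestricted, tabular and H\"older effects. In each case the optimal radius is the geometric mean of $N_e^{-1/2}$ and the error of learning the function from the trial alone (Theorem~\ref{thm:rates}).
\item For $J$ strata and $N_o$ records, we show that $N_o\asymp J/\rho^2$ and $N_e\asymp\min\{\sqrt J/\rho^2,\,1/\rho^4\}$ suffice for radius $\rho$ at an sABS. These sizes are also necessary for binary treatment and outcome, small $\rho$ and $N_e\le N_o$ (Theorem~\ref{thm:finite}).
\item When $k$ balanced patient groups have independent shares and the observational distribution is given, we show that searching $M$ covariate sets adds only $O(\log(2M)/k)$ to the squared radius (Theorem~\ref{thm:search}).
\end{itemize}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:examples} states the assumptions and illustrates them. Section~\ref{sec:method} gives the method and the theorems, and Section~\ref{sec:related} discusses earlier work. All proofs are in the Supplementary.

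\section{Preliminaries}\label{sec:prelim}
\textbf{Causal model.} The treatment $X$ takes values in a finite set $\mathcal X$, and the pre-treatment covariates $\Z$ in any standard Borel space. The outcome $Y$ lies in a closed convex subset $\mathcal Y$ of a Euclidean space, of diameter at most $1$. A binary outcome is coded in $\{0,1\}$, and a categorical one by its indicator vector divided by $\sqrt2$. In these cases conditional means are conditional distributions.

Let $H$ collect all other pre-treatment variables, observed or not. In the target domain, $(\Z,H)$ has an arbitrary law, $X$ is drawn from a \emph{policy} $\pi(x\mid z,h)$, and $Y$ is drawn from an arbitrary kernel given $(X,\Z,H)$. Every causal graph with pre-treatment $\Z$ can be written in this way. The source domain supplies a completely randomized trial $D_e$ with $N_e\ge2$ independent patients. The target supplies $N_o$ independent records $D_o^*$, drawn independently of the trial. With $\mathbf s$ for the source and $\mathbf s^*$ for the target, write
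\[
q(x,z)=\E(Y\mid do(x),z,\mathbf s^*),\qquad
m(x,z)=\E(Y\mid x,z,\mathbf s^*),\qquad
e(x,z)=\E(Y\mid do(x),z,\mathbf s).
\]
The estimand is $q$. The records carry $m$ and the propensity $p(x,z)=P(x\mid z,\mathbf s^*)$, and the trial carries $e$.

Let $A=(X,\Z)$ and let $P_e$ be its law in the trial. Let $Q^*$ be its law when $\Z$ comes from the target and $X$ is assigned uniformly. We measure error by $\|g\|^2=\int|g|^2\,dQ^*$.

\textbf{s-Admissible backdoor sets.} A selection diagram is a causal graph with extra nodes $\mathbf S$ that mark the mechanisms that may differ between domains \citep{pearl}. The set $\Z$ is a backdoor set if it d-separates $X$ from $Y$ once the edges out of $X$ are removed, and then $m=q$. It is s-admissible if it d-separates $\mathbf S$ from $Y$ once the edges into $X$ are removed, and then $e=q$. An sABS has both properties \citep{lelova}. Our upper bounds use only the consequence $m=e=q$.

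\section{Motivating Examples}\label{sec:examples}
We make two assumptions, with known constants $L\ge1$ and $0<\eta\le1/|\mathcal X|$.

\begin{assumption}[Random share of confounded decisions]\label{ass:share}
The target policy is
\begin{equation}\label{eq:policy}
\pi(x\mid z,h)=(1-\tau)\,\pi_0(x\mid z)+\tau\,\pi_1(x\mid z,h),
\end{equation}
where $\pi_0$ and $\pi_1$ are unknown policies. The unobserved share $\tau\in[0,1]$ is drawn once, from a density bounded by $L$. Nothing else in the two causal models depends on $\tau$.
\end{assumption}

\begin{assumption}[Overlap]\label{ass:overlap}
The propensities $p_0(x,z)=\pi_0(x\mid z)$ and $p_1(x,z)=\E[\pi_1(x\mid\Z,H)\mid z,\mathbf s^*]$ are at least $\eta$. Moreover, $\eta\le dP_e/dQ^*\le1/\eta$.
\end{assumption}

One can read $\pi_0$ as a guideline based on recorded covariates, and $\pi_1$ as clinical judgment. The records do not say which was used. Neither assumption relates the outcomes in the trial to those in the target.

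Assumption~\ref{ass:share} is a quantitative way to say that parameters are not aligned by accident. It also follows from a familiar prior. Suppose that the probability table of $X$ given its parents, hidden ones included, has $K$ free entries. Draw it uniformly among tables with entries at least $\eta<1/|\mathcal X|$. Let $\pi_0$ be the uniform table, and let $\pi_1$ be the point where the ray from $\pi_0$ through $\pi$ leaves this polytope. Then $\tau$ is independent of $\pi_1$ and has density $Kt^{K-1}$. So we may take $L=K$, however many variables affect the outcome.

The first two examples use the following model. Let $X,Y\in\{0,1\}$, let $H=\pm1$ be a fair sign independent of $\Z$, and set
\begin{equation}\label{eq:model}
\pi_0=\tfrac12,\qquad \pi_1(x\mid z,h)=\tfrac12+\tfrac14(2x-1)h,\qquad
P(Y=1\mid x,z,h,\mathbf s^*)=q(z)+2(2x-1)h\,b(z).
\end{equation}
Here $q$ and $b$ are any functions with $|q-\frac12|+2|b|\le\frac12$. Since $\E(H\mid x,z,\mathbf s^*)=\tau(2x-1)/2$, we get $p=\frac12$ and $m=q+\tau b$.

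\textbf{Example 1 (the biases cancel).} Let $e=q+t_0b$ with $t_0\in(0,1]$ and $b\ne0$. At $\tau=t_0$ the two sources agree exactly, and both are wrong. \citet{lelova} exclude this case by their sABS-faithfulness assumption.

\textbf{Example 2 (the disagreement is invisible).} Take far more than $N_e^2$ equally likely strata. Attach independent fair signs $\xi_1,\xi_2$ to each stratum, and let
\[
e=q=\tfrac12+\gamma\xi_1,\qquad b=\gamma(\xi_2-\xi_1),\qquad\gamma=\tfrac1{12}.
\]
At $\tau=\frac12$ we have $m=\frac12+\gamma(\xi_1+\xi_2)/2$, so the bias has constant size. By symmetry, however, the mean of $e(z)$ given $m$ is $m(z)$. Averaged over the signs, a trial that visits no stratum twice therefore looks exactly as it would if $m$ were correct. No biases cancel here, so sABS-faithfulness does not help.

\textbf{Example 3 (a continuous prior is not enough).} With the same strata, attach to each an independent uniform unit vector $\xi\in\mathbb R^3$. Let $H$ be uniform on $\{\pm1\}^3$, let $v_t=(\cos t,\sin t,-1)$ and let $e=q=\frac12+\gamma\xi_3$. Take
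\[
\pi(x\mid h)=\tfrac12+\tfrac18(2x-1)\ip{v_t}{h},\qquad
P(Y=1\mid x,z,h,\mathbf s^*)=q(z)+2\gamma(2x-1)\ip{\xi(z)}{h}.
\]
Then $m=\frac12+\gamma(\xi_3+\xi_1\cos t+\xi_2\sin t)/2$. The variables $\xi_3$ and $\xi_1\cos t+\xi_2\sin t$ are exchangeable, so the bias is invisible for every $t$. Thus the segment in Eq.~\eqref{eq:policy} cannot be replaced by an arbitrary smooth curve of policies.

In Examples 1 and 2 the difficulty arises at one special value of $\tau$. We show next that, along any segment of the form \eqref{eq:policy}, it is confined to the neighborhoods of at most two values.

\section{Method}\label{sec:method}
\begin{definition}
A procedure, possibly randomized, returns an estimate $\hat q$ and a radius $R$. It is \emph{honest at level $\alpha$} if $P(\|\hat q-q\|\le R)\ge1-\alpha$ in every model that satisfies Assumptions~\ref{ass:share} and~\ref{ass:overlap}. The probability is over $\tau$, the data and any randomization.
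\end{definition}

We want an honest procedure whose radius is small when $\Z$ is an sABS. The radius bears directly on decisions: for a scalar outcome, the rule $z\mapsto\arg\max_x\hat q(x,z)$ has mean regret at most $2|\mathcal X|^{1/2}\|\hat q-q\|$ in the target, relative to the best rule based on $\Z$.

To isolate the role of the trial, we first let the procedure know the target observational distribution, and hence $m$ and $p$. We denote this setting by $N_o=\infty$.

\subsection{A confidence ball from one statistic}
Split the trial in two. On $\lfloor N_e/2\rfloor$ patients, fit any $\mathcal Y$-valued \emph{pilot} regression $f$, without using the records. A constant is allowed. On the other $n=\lceil N_e/2\rceil$ patients, the \emph{scoring sample}, compute
\begin{equation}\label{eq:delta}
\Delta=\frac1n\sum_{i=1}^n p(A_i)\,\ip{m(A_i)-Y_i}{m(A_i)-f(A_i)}.
\end{equation}
This is a weighted check that the observational model is calibrated in the trial. It examines just one of the many equations contained in $m=e$. The next proposition explains why one is enough. A subscript $t$ denotes the value of a quantity at $\tau=t$.

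\begin{proposition}\label{prop:convex}
Under Assumptions~\ref{ass:share} and~\ref{ass:overlap}, there is a function $c$ with $|c|\le1$, not depending on $t$, such that $m_t-q=tc/p_t$. For every realization of the trial,
\[
\Delta_t=\frac1n\sum_{i=1}^np_t(A_i)\,|m_t(A_i)-q(A_i)|^2+\text{an affine function of }t,
\qquad
\frac{d^2\Delta_t}{dt^2}\ge\frac{2\eta^2}{n}\sum_{i=1}^n|c(A_i)|^2 .
\]
\end{proposition}

The trial outcomes, and with them all transport bias, enter only the affine term. They can move the zeros of $\Delta_t$, but they cannot change its curvature, which measures the confounding bias. A strongly convex function is near zero only on two short intervals. In Example 2 with $f=\frac12$, for instance, the mean of $\Delta_t$ is $\gamma^2t(2t-1)/2$.

\begin{algorithm}[t]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{target regression $m$ and propensity $p$, trial $D_e$, constants $\alpha,L,\eta$}
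\Output{a confidence ball for $q$}
Fit the pilot $f$ on the first $\lfloor N_e/2\rfloor$ trial patients\;
Compute $\Delta$ from Eq.~\eqref{eq:delta} on the other $n$ patients\;
Return $\hat q=m$ and
$\displaystyle R=\min\Big\{1,\Big(\frac{64L^2}{\alpha^2\eta^5}|\Delta|+\frac{2\log(2/\alpha)}{\eta^3n}\Big)^{1/2}\Big\}$\;
\caption{Certify}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:ball}
Let Assumptions~\ref{ass:share} and~\ref{ass:overlap} hold, and let $N_o=\infty$. Algorithm~\ref{alg} is honest at level $\alpha$, for every covariate space, trial size and pilot. Moreover,
\begin{equation}\label{eq:size}
\E\big[\,|\Delta|\ \big|\ f,\tau\big]\le\eta^{-1}\,\|m-f\|\,\big(\|m-e\|+n^{-1/2}\big).
\end{equation}
In particular, if $\Z$ is an sABS, then for a constant $C$ that depends only on $\eta$,
\[
\E R\le\frac{CL}{\alpha}\left(\frac{\E\|f-q\|}{\sqrt{N_e}}+\frac1{N_e}\right)^{1/2}
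\le\frac{2CL}{\alpha}\,N_e^{-1/4}.
\]
\end{theorem}

The algorithm bounds the bias of the records directly. It does not establish that $m=e$, or that $\Z$ is s-admissible. Eq.~\eqref{eq:size} also shows that approximate agreement is enough for a small radius.

\subsection{Optimal rates}
Let $X$ and $Y$ be binary. For a class $\F$ of $[0,1]$-valued functions, define the minimax radius
\[
r(\F)=\inf_{\text{honest procedures}}\ \sup\big\{\E R:\ \Z\text{ is an sABS and }q\in\F\big\}.
\]
The supremum is over models that satisfy Assumptions~\ref{ass:share} and~\ref{ass:overlap}. Honesty is still required outside $\F$.

Table~\ref{tab} lists three classes. In the H\"older class, the partial derivatives of $q(x,\cdot)$ up to order $\ell=\lceil\beta\rceil-1$ are bounded by $1$, and those of order $\ell$ are $(\beta-\ell)$-H\"older with constant $1$. The quantity $\varepsilon_N$ is the usual error of estimating a member of the class from $N$ observations.

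\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Class $\F$ & $\varepsilon_N$ & Fixed $\tau$: $\varphi_N$ & Random $\tau$: $(\varepsilon_N/\sqrt N)^{1/2}$\\
\midrule
Measurable on $[0,1]^d$ & $1$ & $1$ & $N^{-1/4}$\\
Tables with $J$ strata & $\min\{1,\sqrt{J/N}\}$ & $\min\{1,J^{1/4}/\sqrt N\}$ & $\min\{J,N\}^{1/4}/\sqrt N$\\
$\beta$-H\"older on $[0,1]^d$ & $N^{-\beta/(2\beta+d)}$ & $N^{-2\beta/(4\beta+d)}$ & $N^{-(4\beta+d)/(8\beta+4d)}$\\
\bottomrule
\end{tabular}
\caption{Rates for a trial of size $N$. The third column is the classical lower bound on the radius, which holds even when the trial is known to be transportable. The last column is the minimax radius under Assumptions~\ref{ass:share} and~\ref{ass:overlap}.}\label{tab}
\end{table}

\begin{theorem}\label{thm:rates}
Let $X,Y$ be binary, $N_o=\infty$, $N=N_e$ and $0<\alpha\le1/8$. Under Assumptions~\ref{ass:share} and~\ref{ass:overlap}, each class in Table~\ref{tab} satisfies
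\[
r(\F)\asymp\min\Big\{1,\ \frac L\alpha\Big(\frac{\varepsilon_N}{\sqrt N}\Big)^{1/2}\Big\}.
\]
The constants depend only on $\eta$ and, for the H\"older class, on $\beta$ and $d$. Algorithm~\ref{alg} attains this rate with a suitable pilot. If honesty is required only in models with $e=q\in\F$, the minimax radius is still at least of order $(\varepsilon_N/\sqrt N)^{1/2}$.
\end{theorem}

So for fixed $\alpha$ and $L$, not knowing whether the trial is transportable costs only a constant factor. For comparison, we restate the classical barriers in our notation.

\begin{proposition}\label{prop:fixed}
In the setting of Theorem~\ref{thm:rates}, require coverage at every fixed value of $\tau$. Then the minimax radius is bounded below by a positive constant. If coverage is required only in models with $e=q\in\F$, it is at least of order $\varphi_N$.
\end{proposition}

The H\"older value of $\varphi_N$ is Ingster's testing rate. Since $(4\beta+d)^2=2\beta(8\beta+4d)+d^2$, the rate in Theorem~\ref{thm:rates} is strictly faster for every $\beta$ and $d$.

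\subsection{Finite observational samples}
Now let $\Z$ take $J$ values, and index the cells by $a=(x,z)$. Let $\hat m_a$, $f_a$ and $\bar Y_a$ be the mean outcomes in cell $a$ in the records, the pilot sample and the scoring sample. An empty mean is a fixed point of $\mathcal Y$. Let $N_z$ and $N_a$ be counts in the records, and put $M_z=\max\{N_z,1\}$. Let $\lambda_a$ be the fraction of the scoring sample in cell $a$. Define
\[
\hat\Delta=\sum_a\lambda_a\frac{N_a}{M_z}\ip{\hat m_a-\bar Y_a}{\hat m_a-f_a},\qquad
B=\sum_a\frac{\lambda_a}{M_z},\qquad
\hat V=\sum_a\frac{\lambda_a^2}{M_z}\big(|\hat m_a-\bar Y_a|+|\hat m_a-f_a|\big)^2 .
\]

\begin{theorem}\label{thm:finite}
Let Assumptions~\ref{ass:share} and~\ref{ass:overlap} hold. There is a constant $C=C(\alpha,L,\eta)$ such that
\[
\hat q=\hat m,\qquad R^2=\min\big\{1,\ C\big(|\hat\Delta|+B+\hat V^{1/2}+J/N_o+1/n\big)\big\}
\]
is honest at level $\alpha$. If $\Z$ is an sABS, then
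\[
\E R\le C'(\alpha,L,\eta)\,\min\Big\{1,\ \sqrt{\frac J{N_o}}+\frac{\min\{J,N_e\}^{1/4}}{\sqrt{N_e}}\Big\}.
\]
If $X,Y$ are binary, $\alpha\le1/8$ and $N_e\le N_o$, this rate is minimax optimal among honest procedures.
\end{theorem}

Once $J$ exceeds $1/\rho^2$, further strata call for more records, but for no more trial patients, to reach radius $\rho$.

\subsection{Searching for a covariate set}
\citet{lelova} also search among subsets of the observed pre-treatment covariates $\mathbf O$. For $M$ candidate sets, one can run Algorithm~\ref{alg} at level $\alpha/M$, but this multiplies the radius by up to $M$. The cost becomes logarithmic when practice varies independently between groups of patients, such as age bands or diagnostic categories.

Let $G\in\{1,\dots,k\}$ be a covariate contained in every candidate set. For each candidate $\Z$, let $m_\Z$ and $q_\Z$ be the corresponding functions. Let $\Delta_{\Z,g}$ be Eq.~\eqref{eq:delta} with the sum restricted to patients in group $g$, still divided by $n$. Let $\lambda$ be the largest fraction of the scoring sample in one group.

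\begin{theorem}\label{thm:search}
Let $N_o=\infty$, fix $M$ candidate sets, and let Assumption~\ref{ass:overlap} hold for $\mathbf O$. In place of Assumption~\ref{ass:share}, let the policy in group $g$ be $(1-\tau_g)\pi_0(x\mid g)+\tau_g\pi_1(x\mid o,h)$. Suppose that $\tau_1,\dots,\tau_k$ are independent with densities bounded by $L$, and that nothing else depends on them. Then, with probability at least $1-\alpha$, all candidates satisfy
\[
\|m_\Z-q_\Z\|^2\le R_\Z^2:=\frac{256L^2}{\eta^5}\sum_{g=1}^k|\Delta_{\Z,g}|+\frac{10\lambda}{\eta^3}\log\frac{2M}\alpha .
\]
Suppose further that some candidate is an sABS, that each group has trial probability at most $2/k$, and that $n\ge k\log k$. Then
\[
\E\min_\Z R_\Z^2\le\frac{256L^2}{\eta^5}\sqrt{\frac kn}+\frac{50}{\eta^3k}\log\frac{2M}\alpha .
\]
\end{theorem}

The first bound is simultaneous, so the set may be chosen by any data-dependent rule. For all subsets of $D$ covariates, $k\asymp D/\rho^2$ such groups and $N_e\asymp k/\rho^4+k\log k$ patients give expected radius $O(\rho)$. The trial size is then polynomial in $D$. We make no claim about the running time of the search.

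\section{Related Work}\label{sec:related}
We know of no earlier result that certifies a conditional effect function with a trial whose size depends on neither its dimension nor its smoothness. The closest lines of work follow.

\textbf{Comparing trials with observational studies.} The setting is that of \citet{lelova}, who extend the single-population method of \citet{triantafillou}. Scoring an observational model by its predictions in the trial is their idea. Assumption~\ref{ass:share} replaces their faithfulness assumption, and is not a consequence of it. \citet{hussain}, \citet{debartolomeis} and \citet{cui} test for disagreement between the two sources, and \citet{debartolomeis} also bound the bias from below. We bound it from above. \citet{hli} transports effects by calibrating observational predictions to a trial. \citet{fawkes} prove that pointwise upper bounds are impossible in general, and recover them under a Gaussian process prior on the whole bias function, assuming transportability. Our bounds are in $L^2$ and average over one scalar, so they do not contradict that theorem.

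\textbf{Nonparametric testing and confidence sets.} The rates $\varphi_N$ are classical \citep{ingster}, and testing rates limit the size of honest confidence balls \citep{robinsvdv}. \citet{barber} and \citet{lee} prove corresponding limits for distribution-free inference on a regression function. The rate $N^{-1/4}$ also appears in \citet{li}, for in-sample error with a known noise variance. That route is closed for binary outcomes, as Example 2 shows. Our lower bounds adapt Ingster's second-moment method, with a smooth random background added to hide the perturbation.

\textbf{Calibration statistics.} For constant $p$ and $f=\frac12$, Eq.~\eqref{eq:delta} is proportional to the numerator of the statistic of \citet{spiegelhalter}. Learning a test direction on part of the sample is also the idea behind \citet{kim} and \citet{lundborg}. The new step is to turn this statistic into an upper bound on the whole bias through its curvature in the policy.

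\textbf{Random parameters.} Faithfulness is commonly justified by a continuous prior \citep{meek}, but it does not give uniform guarantees \citep{robins}, and its strong version often fails \citep{uhler}. Mixtures of confounded and unconfounded decisions are used in sensitivity analysis by \citet{bonvini}. \citet{janzing} shows that random confounding inflates a linear regression much as overfitting does. Averaging over a small part of a worst-case instance is the viewpoint of smoothed analysis \citep{spielman}. Our use of one random draw and an independent benchmark also resembles confidence intervals from a single observation \citep{edelman}.

\section{Conclusions}
Under overlap and a random share of confounded decisions, a trial from another population can certify the conditional effects found in abundant records. The required trial size is bounded independently of the dimension, and we determined its optimal order for three standard classes.

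The results have limits. Coverage is averaged over $\tau$, and the user must supply $L$. A random coefficient inside a logistic policy need not satisfy Assumption~\ref{ass:share}, and Example 3 shows that some restriction on the policy family is necessary. Our explicit constants are too large to be useful at common trial sizes, and Theorem~\ref{thm:rates} shows that the factor $L/\alpha$ is unavoidable. We report no experiments. Sharp constants, and a description of the nonlinear policy families that allow certification, remain open.

\clearpage
\appendix
\begin{center}\textbf{\Large Supplementary Materials}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs of Proposition~\ref{prop:convex} and Theorem~\ref{thm:ball}}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
All expectations in this proof are in the target. Let $y(x,z,h)\in\mathcal Y$ be the mean of the outcome kernel, so that $q(x,z)=\E[y(x,\Z,H)\mid z]$. Define
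\[
c(x,z)=\E\big[\pi_1(x\mid\Z,H)\,\{y(x,\Z,H)-q(x,\Z)\}\ \big|\ z\big].
\]
Then $|c|\le1$. The same expression with $\pi_0$ in place of $\pi_1$ is zero, because $\pi_0$ does not depend on $H$. Eq.~\eqref{eq:policy} therefore gives
\[
p_t=(1-t)p_0+tp_1,\qquad p_t(m_t-q)=tc .
\]
Suppress the argument $A_i$. The $i$th term of Eq.~\eqref{eq:delta} is
\[
p_t\ip{q-Y_i}{q-f}+t\ip{c}{2q-Y_i-f}+\frac{t^2}{p_t}|c|^2 .
\]
The first two terms are affine in $t$, and the third is $p_t|m_t-q|^2$. Differentiating twice gives $(t^2/p_t)''=2p_0^2/p_t^3\ge2\eta^2$.
\end{proof}

We use two elementary facts.

\begin{lemma}\label{lem:small}
Let $F$ be twice continuously differentiable on $[0,1]$ with $F''\ge2\kappa\ge0$, and let $\tau$ have density at most $L$. Then $P(|F(\tau)|<\kappa u^2)\le2\sqrt2\,Lu$ for every $u>0$.
\end{lemma}
\begin{proof}
We may assume $\kappa>0$. Let $t_*$ minimize $F$ on $[0,1]$. If $t_*\le s<t$, then $F'(s)\ge0$, so $F(t)-F(s)\ge\kappa(t-s)^2$. If $|F|<\kappa u^2$ at both points, it follows that $t-s<\sqrt2\,u$. The same holds to the left of $t_*$. So the event confines $\tau$ to two intervals, each of length at most $\sqrt2\,u$.
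\end{proof}

\begin{lemma}\label{lem:tail}
Let $W_1,W_2,\ldots$ be finitely many independent variables in $[0,1]$, and let $s>0$. With probability at least $1-\exp(-s)$, we have $\sum_i\E W_i\le2\sum_iW_i+2s$.
\end{lemma}
\begin{proof}
On $[0,1]$ we have $\exp(-w)\le1-w/2$. Hence $\E\exp(\frac12\sum_i\E W_i-\sum_iW_i)\le1$. Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Put $\kappa=\int|c|^2dP_e$ and $\hat\kappa=n^{-1}\sum_i|c(A_i)|^2$. By Proposition~\ref{prop:convex} and overlap,
\begin{equation}\label{eq:bias}
\|m-q\|^2\le\eta^{-2}\|c\|^2\le\eta^{-3}\kappa .
\end{equation}
Condition on the whole trial, which is independent of $\tau$. Apply Lemma~\ref{lem:small} to $F(t)=\Delta_t$, whose second derivative is at least $2\eta^2\hat\kappa$, with $u=\alpha/(4\sqrt2L)$. With probability at least $1-\alpha/2$,
\[
\hat\kappa\le\frac{32L^2}{\alpha^2\eta^2}\,|\Delta| .
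\]
By Lemma~\ref{lem:tail}, $\kappa\le2\hat\kappa+2\log(2/\alpha)/n$ with probability at least $1-\alpha/2$. These two bounds, Eq.~\eqref{eq:bias} and the trivial bound $\|m-q\|\le1$ prove honesty.

Given $f$ and $\tau$, the terms of Eq.~\eqref{eq:delta} are independent and identically distributed. Their mean is $\int p\ip{m-e}{m-f}\,dP_e$, which is at most $\eta^{-1}\|m-e\|\,\|m-f\|$ in absolute value. Their variance is at most $\int|m-f|^2dP_e\le\eta^{-1}\|m-f\|^2$. This proves Eq.~\eqref{eq:size}. For an sABS we have $m=e=q$. The last claim then follows from Jensen's inequality, $\log(2/\alpha)\le\alpha^{-2}$ and $\|f-q\|\le1$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:rates} and Proposition~\ref{prop:fixed}}

\subsection{Upper bounds}
In all three cases $\varepsilon_N\ge N^{-1/2}$. By Theorem~\ref{thm:ball}, it is enough to find a pilot with $\E\|f-e\|\le C\varepsilon_N$ when $e\in\F$. A constant pilot has error at most $1$, which settles the unrestricted class and tables with $J\ge N$.

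For the other cases we use the following result of \citet{forster}; see also \citet{mourtada}. For outcomes in $[0,1]$ and any $K$-dimensional linear space $\mathcal V$ of functions, there is an estimator from $n'$ independent observations such that, for every design law $P_e$,
\[
\E\int(f-e)^2\,dP_e\le\inf_{g\in\mathcal V}\int(g-e)^2\,dP_e+\frac{CK}{n'} ,
\]
where $C$ is an absolute constant. Clipping $f$ to $[0,1]$ does not increase its error, and overlap converts the bound to the norm $\|\cdot\|$.

For tables, let $\mathcal V$ contain all functions, so that $K=2J$. For the H\"older class, divide $[0,1]^d$ into $\kappa_0^d$ equal cubes, with $\kappa_0=\lceil N^{1/(2\beta+d)}\rceil$. Let $\mathcal V$ consist of the functions that are polynomials of degree at most $\ell$ on each cube and in each arm. Then $K\le C\kappa_0^d$, and Taylor's theorem gives uniform approximation error at most $C\kappa_0^{-\beta}$. Both terms of the bound are $O(\varepsilon_N^2)$.

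\subsection{Two lemmas for the lower bounds}
From now on, $\Z$ is uniform in both domains, the trial assigns each arm with probability $\frac12$, and the target follows Eq.~\eqref{eq:model}. All regression functions depend only on $z$. Assumption~\ref{ass:overlap} holds, and knowing the observational distribution is the same as knowing $m$.

Let $P_g$ be the law of a trial of size $N$ with regression function $g$. The \emph{null model} for $g$ has no hidden variable, no difference between the domains, $\pi_0=\pi_1=\frac12$ and $m=e=q=g$. In it, $\Z$ is an sABS.

\begin{lemma}\label{lem:reduce}
Let $\alpha\le1/8$ and $\rho>0$. Fix a law for $\tau$, a set $T$ with $P(\tau\in T)\ge4\alpha$, and a prior on $(q,b,e)$ that is independent of $\tau$. Suppose that, for every $t\in T$:
\begin{enumerate}
\item[(i)] almost surely, $m_t=q+tb$ lies in $\F$ and $\|m_t-q\|\ge2\rho$;
\item[(ii)] the law of $(m_t,D_e)$ with $D_e\sim P_e^{\rm trial}$, the trial law for regression function $e$, is within total variation distance $1/8$ of its law with $D_e\sim P_{m_t}$.
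\end{enumerate}
Suppose that a procedure has coverage $1-\alpha$ in these models and in the null models for $\F$. Then $\E R\ge\rho/4$ in some null model for $\F$.
\end{lemma}
\begin{proof}
Otherwise, $P(R\ge\rho)\le1/4$ in every null model. The event $\mathcal E=\{\|\hat q-m\|\le R<\rho\}$ then has probability at least $5/8$ in every null model. This event depends only on $m$, $D_e$ and the randomization of the procedure. By (ii), it has probability at least $1/2$ under the prior, given $\tau=t\in T$. On $\mathcal E$, (i) gives $\|\hat q-q\|>\rho>R$. The failure probability, averaged over the prior and $\tau$, is thus at least $2\alpha$. This is a contradiction.
\end{proof}

Let $\psi_1,\dots,\psi_J$ be functions of $z$ with disjoint supports, $|\psi_j|\le1$ and $\|\psi_j\|^2=c_0/J$, where $0<c_0\le1$. For $v\in\mathbb R^J$ write $\psi_v=\sum_jv_j\psi_j$.

\begin{lemma}\label{lem:kl}
Let $m$ take values in $[\frac14,\frac34]$, and let $0\le\sigma\le\frac14$. Let $\xi_1,\dots,\xi_J$ be independent signs with means $\zeta_j$, and put $\bar P=\E_\xi P_{m+\sigma\psi_\xi}$. Then
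\[
\mathrm{KL}(\bar P\,\|\,P_m)\le\frac{18N^2\sigma^4}{J}+\frac{6N\sigma^2}{J}\sum_j\zeta_j^2 .
\]
\end{lemma}
\begin{proof}
Let $\xi'$ be an independent copy of $\xi$. Put $u_j=N\sigma^2\int\psi_j^2/\{m(1-m)\}\,dQ^*$. Since $m(1-m)\ge3/16$, we have $u_j\le u:=6N\sigma^2/J$. The second moment of the likelihood ratio is
\[
1+\chi^2(\bar P\,\|\,P_m)=\E\Big(1+\frac1N\sum_ju_j\xi_j\xi_j'\Big)^N
\le\prod_j\E\exp(u_j\xi_j\xi_j')=\prod_j\big(\cosh u_j+\zeta_j^2\sinh u_j\big).
\]
The quantity raised to the power $N$ is nonnegative, because it is the mean of a product of two likelihood ratios. Each factor on the right equals $\cosh u_j\,(1+\zeta_j^2\tanh u_j)\le\exp(u^2/2+u\zeta_j^2)$. Finally, $\mathrm{KL}\le\log(1+\chi^2)$.
\end{proof}

\subsection{Lower bounds in Theorem~\ref{thm:rates}}
Suppose that $0<\gamma\le\frac14$ and that $\F$ contains $\frac12+\gamma\psi_v$ for every $v\in[-1,1]^J$. Set
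\begin{equation}\label{eq:sigma}
\sigma=\frac1{10}\min\Big\{\gamma,\ \Big(\frac\gamma{\sqrt N}\Big)^{1/2},\ \frac{J^{1/4}}{\sqrt N}\Big\},\qquad
w=\frac{4\alpha}L,\qquad s=\min\Big\{\frac1{12},\frac\sigma w\Big\}.
\end{equation}

\textbf{The prior.} Let $\theta_1,\dots,\theta_J$ have density $\nu(\theta)=2\cos^2(\pi\theta)$ on $[-\frac12,\frac12]$, and let $\xi_1,\dots,\xi_J$ be fair signs, all independent. Take
\[
e=\tfrac12+\gamma\psi_\theta,\qquad b=s\psi_\xi,\qquad q=e-b .
\]
Then $|q-\frac12|+2|b|\le\gamma/2+3s<\frac12$, so Eq.~\eqref{eq:model} defines a model. Let $\tau$ be uniform on $[1-1/L,1]$ and let $T=[1-w,1]$. Then $P(\tau\in T)=4\alpha$ and $T\subseteq[\frac12,1]$.

\textbf{Condition (i).} Fix $t\in T$ and put $\delta=(1-t)s/\gamma$. Then $\gamma\delta\le\sigma$, and so $\delta\le1/10$. We have $m_t=\frac12+\gamma\psi_\mu$ with $\mu=\theta-\delta\xi\in[-1,1]^J$. Hence $m_t\in\F$. Also $\|m_t-q\|=ts\sqrt{c_0}\ge2\rho$ for $\rho=s\sqrt{c_0}/4$.

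\textbf{Condition (ii).} Knowing $m_t$ is the same as knowing $\mu$, and $e=m_t+\gamma\delta\psi_\xi$. Write $\nu_\pm=\nu(\cdot\pm\delta)$. Each $\mu_j$ has density $(\nu_++\nu_-)/2$. Given $\mu$, the signs $\xi_j$ are independent, with means $\zeta_j=\{(\nu_+-\nu_-)/(\nu_++\nu_-)\}(\mu_j)$. Therefore
\[
\E\zeta_j^2=\frac12\int\frac{(\nu_+-\nu_-)^2}{\nu_++\nu_-}
\le\int\big(\sqrt{\nu_+}-\sqrt{\nu_-}\big)^2
\le4\delta^2\int\big\{(\sqrt\nu)'\big\}^2=4\pi^2\delta^2 .
\]
The second inequality holds because $\sqrt\nu$ is Lipschitz on $\mathbb R$.

The two laws in (ii) give $m_t$ the same marginal. Apply Lemma~\ref{lem:kl} given $\mu$, with amplitude $\gamma\delta\le\sigma$, and average over $\mu$. The divergence between the two laws is at most
\[
\frac{18N^2\sigma^4}J+\frac{24\pi^2N\sigma^4}{\gamma^2}\le\frac{18+24\pi^2}{10^4}<\frac1{32}.
\]
Pinsker's inequality gives (ii). By Lemma~\ref{lem:reduce},
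\begin{equation}\label{eq:lower}
r(\F)\ge\frac{\sqrt{c_0}}{16}\min\Big\{\frac1{12},\frac{L\sigma}{4\alpha}\Big\}.
\end{equation}

\textbf{The three classes.} For tables, let $\psi_j$ be the indicator of stratum $j$, with $\gamma=\frac14$ and $c_0=1$. For the unrestricted class, do the same with $J=N$ slabs of equal volume.

For the H\"older class, fix a nonzero smooth function $\psi$ with $|\psi|\le1$ and compact support in $(0,1)^d$. Let $\psi_j$ be its rescaled copies on the $J=\kappa_0^d$ cubes used above, so that $c_0=\int\psi^2$. The required functions lie in $\F$ when $\gamma=c_1\kappa_0^{-\beta}$, for a small constant $c_1=c_1(\beta,d)$. Here $\gamma\asymp\sqrt{J/N}\asymp\varepsilon_N\ge N^{-1/2}$.

In each case Eq.~\eqref{eq:sigma} gives $\sigma\asymp(\varepsilon_N/\sqrt N)^{1/2}$, and Eq.~\eqref{eq:lower} is the stated bound.

\textbf{Known transportability.} Take instead $q=e=\frac12+\gamma\psi_\theta$ and $b=-\sigma\psi_\xi$. Let $\tau$ be uniform on $[0,1]$ and $T=[\frac12,1]$. The same calculation applies with $\delta=t\sigma/\gamma$ and $\rho=\sigma\sqrt{c_0}/4$. It gives a lower bound of order $\sigma$, and uses only models with $e=q\in\F$. \qed

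\subsection{Proof of Proposition~\ref{prop:fixed}}
Apply Lemma~\ref{lem:reduce} with $\tau=1$, $T=\{1\}$ and $m=\frac12$. For the first claim take $e=\frac12$, $b=\frac1{12}$ and $q=\frac12-b$. The two laws in (ii) then coincide.

For the second claim take $e=q=\frac12+\sigma\psi_\xi$ and $b=-\sigma\psi_\xi$, with fair signs and
\[
\sigma=\min\big\{\tfrac1{12},\ \gamma,\ J^{1/4}/(10\sqrt N)\big\}.
\]
Lemma~\ref{lem:kl} with $\zeta_j=0$ gives (ii), so the radius is at least of order $\sigma$. For tables, use the given $J$. For the unrestricted class, use $J=N^2$. For the H\"older class, use the same bumps with $\kappa_0=\lceil N^{2/(4\beta+d)}\rceil$. In each case $\sigma\asymp\varphi_N$. \qed

\section{Proof of Theorem~\ref{thm:finite}}
Discard strata of probability zero, and write $P^*(z)$ for the target probability of $z$. Note that $|\mathcal X|\le1/\eta$. For a binomial variable $U$ with parameters $(j,u)$, we have
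\begin{equation}\label{eq:binom}
\E\frac1{\max\{U,1\}}\le\E\frac2{U+1}\le\frac2{(j+1)u}.
\end{equation}
Given $U$, a cell mean based on $U$ outcomes has mean squared error at most $1/\max\{U,1\}$. Hence, for each $\tau$,
\begin{equation}\label{eq:mhat}
\E\big[|\hat m_a-m_a|^2\mid N_z\big]\le\frac2{\eta M_z},\qquad
\E\|\hat m-m\|^2\le\frac{2J}{\eta N_o}.
\end{equation}

\textbf{The plug-in error.} Eq.~\eqref{eq:delta} can be written as $\Delta=\sum_a\lambda_ap_a\ip{m_a-\bar Y_a}{m_a-f_a}$. Put
\[
d_a=|m_a-\bar Y_a|+|m_a-f_a|,\qquad V=\sum_a\lambda_a^2d_a^2/M_z .
\]
Let $\E'$ denote expectation given $\tau$, the trial and the covariates of all records. Both $B$ and $V$ are fixed under this conditioning. Denote the records by $(X_j^*,Z_j^*,Y_j^*)$. If $N_z\ge1$, then
\begin{align*}
\frac{N_a}{N_z}\ip{\hat m_a-\bar Y_a}{\hat m_a-f_a}
&=\frac{N_a}{N_z}|\hat m_a-m_a|^2\\
&\quad+\frac1{N_z}\sum_{j:Z_j^*=z}\mathbf 1\{X_j^*=x\}
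\Big[\ip{Y_j^*-m_a}{2m_a-\bar Y_a-f_a}+\ip{m_a-\bar Y_a}{m_a-f_a}\Big].
\end{align*}
The first term is nonnegative, with conditional mean at most $1/N_z$. The second has conditional mean $p_a\ip{m_a-\bar Y_a}{m_a-f_a}$, and its bracket is at most $2d_a$ in absolute value.

Multiply by $\lambda_a$ and sum over $a$. The records are conditionally independent and each contributes to one cell, so the sum of the second terms has conditional variance at most $4V$. A cell with $N_z=0$ contributes at most $\lambda_a=\lambda_a/M_z$ to $|\hat\Delta-\Delta|$. Thus
\begin{equation}\label{eq:plug}
\E'|\hat\Delta-\Delta|\le B+2V^{1/2}.
\end{equation}
The triangle inequality and Eq.~\eqref{eq:mhat} also give
\begin{equation}\label{eq:V}
\E'|\hat V^{1/2}-V^{1/2}|\le2\Big(\sum_a\frac{\lambda_a^2}{M_z}\,\E'|\hat m_a-m_a|^2\Big)^{1/2}\le2\sqrt{2/\eta}\;B .
\end{equation}

\textbf{Honesty.} Apply Markov's inequality, at level $\alpha/6$ each, to Eq.~\eqref{eq:plug}, Eq.~\eqref{eq:V} and the second bound in Eq.~\eqref{eq:mhat}. With probability at least $1-\alpha/2$,
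\[
|\Delta|\le|\hat\Delta|+C(B+\hat V^{1/2}),\qquad\|\hat m-m\|^2\le CJ/N_o .
\]
Theorem~\ref{thm:ball} at level $\alpha/2$ gives $\|m-q\|^2\le C(|\Delta|+1/n)$. The triangle inequality and $\|\hat m-q\|\le1$ complete the proof of honesty.

\textbf{Size at an sABS.} Here $m=e=q$. Let $g_a=P_e(a)$. By Eq.~\eqref{eq:binom} and overlap,
\[
\E B\le\sum_a\frac{2g_a}{N_oP^*(z)}\le\frac{2J}{\eta N_o},\qquad
\E|f_a-m_a|^2\le\min\Big\{1,\frac2{ng_a}\Big\}.
\]
The second bound gives $\E\|f-m\|^2\le C\min\{1,J/n\}$. So Eq.~\eqref{eq:size} gives $\E|\Delta|\le C\min\{J,n\}^{1/2}/n$.

Next, $\E[\lambda_a^2|\bar Y_a-m_a|^2]\le g_a/n$. The pilot is independent of the scoring sample, so
\[
\E\big[\lambda_a^2|f_a-m_a|^2\big]\le\Big(g_a^2+\frac{g_a}n\Big)\min\Big\{1,\frac2{ng_a}\Big\}\le\frac{3g_a}n .
\]
Thus $\E[\lambda_a^2d_a^2]\le8g_a/n$. The records are independent of the trial, so $\E V\le8\,\E B/n$, and $\E V^{1/2}\le2(\E B+1/n)$. Together with Eqs.~\eqref{eq:plug} and~\eqref{eq:V}, this gives
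\[
\E R^2\le C\big(J/N_o+\min\{J,n\}^{1/2}/n\big).
\]
Jensen's inequality and $R\le1$ give the upper bound.

\textbf{Lower bound.} A procedure that knows the observational distribution can simulate the records. So Theorem~\ref{thm:rates} gives the term involving $N_e$.

For the other term we use Assouad's argument on the null models $q=\frac12+\gamma\psi_\xi$. Here the $\psi_j$ are stratum indicators, $\xi$ is uniform on $\{\pm1\}^J$, and $\gamma=c_2\min\{1,\sqrt{J/N_o}\}$. The data are at most $2N_o$ independent draws from one law. Flipping one sign gives a divergence of at most $CN_o\gamma^2/J$. For a small absolute constant $c_2$, the total variation distance is therefore at most $1/10$, and any guess of $\xi_j$ is wrong with probability at least $0.45$.

Guess $\xi_j$ by the sign of $\{\hat q(0,j)+\hat q(1,j)\}/2-\frac12$. At least a quarter of the guesses are wrong with probability at least $(0.45-0.25)/0.75>\frac14$. On that event $\|\hat q-q\|\ge\gamma/2$. Honesty then forces $P(R\ge\gamma/2)\ge\frac14-\alpha\ge\frac18$ on average over $\xi$. So $\E R\ge\gamma/16$ in some null model. The larger of the two lower bounds is at least half their sum. \qed

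\section{Proof of Theorem~\ref{thm:search}}
Fix a candidate $\Z$ and absorb the other covariates into $H$. Assumption~\ref{ass:overlap} passes from $\mathbf O$ to $\Z$ by taking conditional expectations. Since $G$ belongs to $\Z$, the calculation in Proposition~\ref{prop:convex} applies within each group, and Eq.~\eqref{eq:bias} still holds. Let $s=\log(2M/\alpha)$.

Condition on the trial, and put $\hat\kappa_g=n^{-1}\sum_{i:G_i=g}|c(A_i)|^2$. Then $\hat\kappa_g\le\lambda$ and $\sum_g\hat\kappa_g=\hat\kappa$. The statistic $\Delta_{\Z,g}$ is a function of $\tau_g$ alone, with second derivative at least $2\eta^2\hat\kappa_g$. By Lemma~\ref{lem:small} with $u=1/(4\sqrt2L)$, each event
\[
\mathcal E_g=\big\{\hat\kappa_g\le32L^2\eta^{-2}|\Delta_{\Z,g}|\big\}
\]
has probability at least $\frac12$, and these events are independent. Apply Lemma~\ref{lem:tail} to the variables $\hat\kappa_g\mathbf 1_{\mathcal E_g}/\lambda$. With probability at least $1-\exp(-s)$,
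\[
\hat\kappa\le4\sum_g\hat\kappa_g\mathbf 1_{\mathcal E_g}+4\lambda s
\le\frac{128L^2}{\eta^2}\sum_g|\Delta_{\Z,g}|+4\lambda s .
\]
Lemma~\ref{lem:tail} also gives $\kappa\le2\hat\kappa+2s/n$ with probability at least $1-\exp(-s)$. Since $\lambda\ge1/n$, Eq.~\eqref{eq:bias} shows that $\|m_\Z-q_\Z\|\le R_\Z$ with probability at least $1-\alpha/M$. A union bound over the candidates proves the first claim.

If $\Z$ is an sABS, then, given the pilot and the shares, $\Delta_{\Z,g}$ is an average of $n$ independent centered terms bounded by $\mathbf 1\{G_i=g\}$. Hence
\[
\E\sum_g|\Delta_{\Z,g}|\le\sum_g\sqrt{P_e(G=g)/n}\le\sqrt{k/n}.
\]
Finally, Jensen's inequality and the binomial moment generating function give
\[
\exp(n\,\E\lambda)\le\sum_g\{1+2P_e(G=g)\}^n\le k\exp(4n/k).
\]
So $\E\lambda\le4/k+(\log k)/n\le5/k$, which proves the second claim. \qed

\end{document}
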